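# A Short Proof of the Directed Regression Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model that feeds a decision can be fit by ordinary least squares or by minimizing decision loss on the training data. Kao, Van Roy, and Yan showed that, in a Gaussian model with missing features, the optimal coefficients are an explicit convex combination of these two fits. Their proof derives a matrix formula for each of the three coefficient vectors and then reconciles the formulas. We prove the full result without computing any of them. The three vectors are the images of three collinear points under one linear map.

## 1 Introduction

Coefficients that predict well need not lead to good decisions. Ordinary least squares (OLS) ignores how its predictions will be used, which can be costly when the model omits relevant features. Empirical optimization (EO) fits the decision loss directly, but is more sensitive to noise.

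Kao, Van Roy, and Yan [5] proposed *directed regression* (DR), which averages the two fits. Their main theorem says that, under a natural model of missing features, a particular average minimizes posterior expected loss.

This paper gives a simpler proof. We regard EO as a linear map $T$ that turns responses into coefficients. Let $Y_X$ and $Y_Z$ be the projections of the training responses onto the observed and the missing features. We show that the OLS, optimal, and EO coefficients are, respectively,

$$T(Y_X),\qquad T(Y_X+\lambda Y_Z),\qquad T(Y_X+Y_Z),$$

where $\lambda\in[0,1]$ is a ratio of variances. The theorem then follows from linearity. The argument uses only orthogonal projection and conditioning of scalar Gaussian variables, and it assumes no result from [5].

## 2 Linear Regression for Decision-Making

We adopt the setting of [5]. There are $N$ training pairs $(x^{(n)},y^{(n)})$. The columns of $x^{(n)}\in\Re^{M\times K}$ are feature vectors, and $y^{(n)}\in\Re^M$ is a response. A decision $u\in\Re^L$ that meets the response $y$ costs

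$$\ell(u,y)=u^\top G_1u+u^\top G_2y,$$

with $G_1$ symmetric positive definite. Coefficients $r\in\Re^K$ give the forecast $xr$, and the decision taken is the best one for that forecast:

$$u_r(x)=\operatorname*{argmin}_u\ \ell(u,xr)=-\tfrac12G_1^{-1}G_2\,xr. \tag{1}$$

From the explicit expression we need only that $u_r(x)$ is linear in $r$ and linear in $x$.

## 3 Algorithms

The two basic fits are

$$r^{\rm OLS}=\operatorname*{argmin}_r\sum_{n=1}^N\|y^{(n)}-x^{(n)}r\|^2,\qquad r^{\rm EO}=\operatorname*{argmin}_r\sum_{n=1}^N\ell(u_r(x^{(n)}),y^{(n)}).$$

DR returns $(1-\lambda)r^{\rm OLS}+\lambda r^{\rm EO}$, with the weight chosen in practice by cross-validation.

As in [5], this notation presumes unique minimizers. Equivalently, the quadratic form

$$q(r)=\sum_{n=1}^N u_r(x^{(n)})^\top G_1u_r(x^{(n)})$$

is positive definite. The proof in [5] uses this assumption when it inverts the matrix of $4q$. Section 5 treats ties.

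DR is also studied in Kao's dissertation [3] and was adapted to time series in [4]. Later work examines the bias-variance tradeoff between the two styles of fitting [6] and blends their objectives [8]. The only earlier proof of the theorem that we have seen is the one in [5], and it is our point of comparison.

## 4 Theoretical Analysis

We first recall the model and the two theorems of [5], and then explain what makes the new argument shorter. Complete proofs are in the Appendix.

### 4.1 Model

Data are produced by the following steps, each using fresh independent randomness.

1. Draw a geometric dimension $Q$ with mean $\mu_Q$, and information vectors $\phi^{(1)},\dots,\phi^{(N)}\sim\mathcal N(0,I_Q)$.

2. Draw $MQ$ matrices $C_1,\dots,C_K,D_1,\dots,D_J\in\Re^{M\times Q}$ with standard normal entries. Orthonormalize them in this order by Gram-Schmidt, using
$$\langle B,B'\rangle=\frac1N\sum_{n=1}^N(B\phi^{(n)})^\top(B'\phi^{(n)}).$$
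Write $\tilde D_j$ for the matrix obtained from $D_j$.

3. Form observed features $x^{(n)}=[C_1\phi^{(n)}\ \cdots\ C_K\phi^{(n)}]$ and missing features $z^{(n)}=[\tilde D_1\phi^{(n)}\ \cdots\ \tilde D_J\phi^{(n)}]$.

4. Draw $r^*\sim\mathcal N(0,\sigma_r^2I_K)$, $r^{\perp*}\sim\mathcal N(0,\sigma_\epsilon^2I_J)$, and $w^{(n)}\sim\mathcal N(0,\sigma_w^2I_M)$. Set
$$f^{(n)}=x^{(n)}r^*+z^{(n)}r^{\perp*},\qquad y^{(n)}=f^{(n)}+w^{(n)}.$$

5. Draw $\nu$ uniformly from $\{1,\dots,N\}$ and $\tilde w\sim\mathcal N(0,\sigma_w^2I_M)$. The future observation is $\tilde x=x^{(\nu)}$, $\tilde y=f^{(\nu)}+\tilde w$.

Step 2 presupposes $MQ\ge K$. When $Q>N$, the form $\langle\cdot,\cdot\rangle$ is only semidefinite. We cover this case too, by letting Gram-Schmidt discard residuals of norm zero and reducing $J$ accordingly.

Let $X,Z,Y,f,W$ be the vertical stacks of $x^{(n)},z^{(n)},y^{(n)},f^{(n)},w^{(n)}$, so that $f=Xr^*+Zr^{\perp*}$ and $Y=f+W$. The construction gives

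$$X^\top Z=0,\qquad Z^\top Z=NI, \tag{2}$$

$$S:=\operatorname{col}X+\operatorname{col}Z=\{(B\phi^{(1)},\dots,B\phi^{(N)}):B\in\Re^{M\times Q}\}. \tag{3}$$

Indeed, the map $B\mapsto(B\phi^{(n)})_n$ sends the $C_k$ and $\tilde D_j$ to the columns of $X$ and $Z$, and it multiplies inner products by $N$. This gives (2). For (3), the $MQ$ sampled matrices almost surely span $\Re^{M\times Q}$, and Gram-Schmidt preserves the span of their images.

The augmented training set is $\overline O=(X,Z,Y)$. The optimal coefficients, under a diffuse prior on $r^*$, are

$$\hat r=\lim_{\sigma_r\to\infty}\ \operatorname*{argmin}_r\ \mathrm E[\ell(u_r(\tilde x),\tilde y)\mid\overline O].$$

### 4.2 Optimal Solutions

Let $\hat r_0$ be the value of $\hat r$ at $\sigma_\epsilon=0$, and let $\hat r_\infty$ be its limit as $\sigma_\epsilon\to\infty$. Limits are taken with $\overline O$ fixed, and the proof shows that they exist. The first theorem identifies these two endpoints.

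**Theorem 1** (Kao, Van Roy, and Yan). *For every choice of $N,M,K,\mu_Q,\sigma_w$, and $\overline O$,*

$$\hat r_0=r^{\rm OLS}\qquad\text{and}\qquad\hat r_\infty=r^{\rm EO}.$$

The second locates $\hat r$ on the segment between them.

**Theorem 2** (Kao, Van Roy, and Yan). *For every choice of $N,M,K,\mu_Q,\sigma_w,\sigma_\epsilon$, and $\overline O$,*

$$\hat r=(1-\lambda)\hat r_0+\lambda\hat r_\infty,\qquad\lambda=\frac{N\sigma_\epsilon^2}{N\sigma_\epsilon^2+\sigma_w^2},$$

*where $\lambda=0$ if $\sigma_\epsilon=0$.*

### 4.3 Interpretation

The responses split into three orthogonal parts,

$$Y=Y_X+Y_Z+Y_\perp,\qquad Y_X\in\operatorname{col}X,\quad Y_Z\in\operatorname{col}Z,\quad Y_\perp\in S^\perp. \tag{4}$$

All three methods keep $Y_X$ and ignore $Y_\perp$. They differ only in how much of $Y_Z$ they keep. OLS keeps none of it, EO keeps all of it, and the optimal method keeps the fraction $\lambda$ of its variance that is due to signal.

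The proof in [5] reaches this conclusion through explicit solutions. It has four computational stages:

1. It solves a block regularized least squares problem for the posterior mean of all $K+J$ coefficients.
2. It builds two auxiliary matrices from $G_1^{-1/2}G_2$ and solves for $\hat r$ in terms of pseudoinverses.
3. It builds a third auxiliary matrix and solves for $r^{\rm EO}$.
4. It shows that a limit of the first solution equals the second, using a projection argument and identities among the auxiliary matrices.

Here a scalar variance ratio replaces the first stage, and the second and third stages disappear. Of the fourth, we retain only the observation that EO ignores $Y_\perp$, which is due to [5] and which we read directly from the objective. The saving comes from noticing that OLS is itself an instance of EO. If the responses are replaced by their fitted values, the OLS forecasts are exact, so no other coefficients can make better decisions.

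Two further ingredients are familiar. Gaussian shrinkage toward a fitted linear model is classical; see Lindley and Smith [7], and Hector [2] for a recent study of such shrinkage under misspecification. Obtaining a Bayes action by treating the posterior mean as data is also standard, and is used for example by Hahn and Carvalho [1].

## 5 Extensions

Because the proof never solves for a minimizer, it also gives an identity between objectives. The Appendix shows that the limiting posterior loss is the average training loss at responses $Y_X+\lambda Y_Z$, and that adding a multiple of $Y_\perp$ leaves this loss unchanged. Hence, for every $r$,

$$\lim_{\sigma_r\to\infty}\mathrm E[\ell(u_r(\tilde x),\tilde y)\mid\overline O]=\frac1N\sum_{n=1}^N\ell\Big(u_r(x^{(n)}),\ (1-\lambda)x^{(n)}r^{\rm OLS}+\lambda y^{(n)}\Big). \tag{5}$$

Neither step uses any property of $q$. Thus (5) holds with $u^\top G_1u$ replaced by any real-valued function of $u$, and with $u_r$ replaced by any decision rule that is linear in the features. The best rule in any family of such rules is found by running EO on responses that have been shrunk toward their OLS fit.

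Identity (5) also settles ties in the original problem. Suppose $q$ is only semidefinite, and choose any minimizers $r^{\rm OLS}$ and $r^{\rm EO}$. The gradient in $r$ of the training loss is a linear function of the pair (coefficients, responses). It vanishes at $(r^{\rm OLS},Y_X)$ and at $(r^{\rm EO},Y)$, and therefore at their convex combination. Since the loss is convex in $r$, the vector $(1-\lambda)r^{\rm OLS}+\lambda r^{\rm EO}$ minimizes (5).

## Appendix

*Proof of Theorem 1.* Condition throughout on $X$ and $Z$, and decompose $Y$ as in (4). For arbitrary responses $V=(v^{(1)},\dots,v^{(N)})\in\Re^{MN}$, let $T(V)$ be the minimizer over $r$ of

$$F(r,V)=\sum_{n=1}^N\ell(u_r(x^{(n)}),v^{(n)})=q(r)+g_r^\top V,$$

where $g_r$ stacks the vectors $G_2^\top u_r(x^{(n)})$. Since $q$ is a positive definite quadratic form and $g_r$ is linear in $r$, the map $T$ is linear.

*Least squares.* We have $Y_X=Xr^{\rm OLS}$, so by (1), $r^{\rm OLS}$ minimizes every summand of $F(\cdot,Y_X)$. Hence

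$$r^{\rm OLS}=T(Y_X). \tag{6}$$

*Empirical optimization.* The block $G_2^\top u_r(x^{(n)})$ is a linear function of $\phi^{(n)}$, and it is the same function for every $n$. So $g_r\in S$ by (3), and $g_r^\top Y_\perp=0$. Hence

$$r^{\rm EO}=T(Y)=T(Y_X+Y_Z). \tag{7}$$

*Optimal coefficients.* The loss is affine in the response, so averaging over $\nu$, $\tilde w$, and the posterior of $f$ gives

$$\mathrm E[\ell(u_r(\tilde x),\tilde y)\mid\overline O]=\tfrac1NF\big(r,\mathrm E[f\mid\overline O]\big).$$

The minimizer is $T(\mathrm E[f\mid\overline O])$.

By (2), the covariance $\sigma_r^2XX^\top+\sigma_\epsilon^2ZZ^\top$ of $f$ is diagonal in an orthonormal basis made of the three groups of vectors in the table below. In this basis, all coordinates of $f$ and $W$ are independent centered Gaussians, and those of $W$ have variance $\sigma_w^2$. If the coordinate $f_i$ has variance $s$, then

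$$\mathrm E[f_i\mid\overline O]=\frac{s}{s+\sigma_w^2}\,Y_i,$$

because $f_i$ minus the right side is centered and uncorrelated with $Y$, hence independent of it. (If $s=\sigma_w=0$, then $f_i=Y_i=0$ and any factor will do.)

| Basis vectors | Span | $s$ | Factor as $\sigma_r\to\infty$ |
|---|---|---|---|
| eigenvectors of $XX^\top$ with eigenvalues $d_k>0$ | $\operatorname{col}X$ | $\sigma_r^2d_k$ | $1$ |
| columns of $Z/\sqrt N$ | $\operatorname{col}Z$ | $N\sigma_\epsilon^2$ | $\lambda$ |
| any orthonormal completion | $S^\perp$ | $0$ | $0$ |

Thus $\mathrm E[f\mid\overline O]\to Y_X+\lambda Y_Z$, and by continuity of $T$,

$$\hat r=T(Y_X+\lambda Y_Z). \tag{8}$$

At $\sigma_\epsilon=0$ we have $\lambda=0$, and (8) reduces to (6). As $\sigma_\epsilon\to\infty$ we have $\lambda\to1$, and (8) tends to (7). $\square$

*Proof of Theorem 2.* Apply $T$ to $Y_X+\lambda Y_Z=(1-\lambda)Y_X+\lambda(Y_X+Y_Z)$, and use (6)–(8). $\square$
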